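# Optimal censoring for distribution-free demonstration of mean residual life

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study life tests meant to show that the mean residual life at a given age exceeds a given value, with error probability at most $\alpha$ and no assumption on the lifetime distribution. The experimenter chooses the censoring and pays for time on test and, possibly, for each unit. For every lifetime distribution under which the claim is true, we determine the smallest expected cost over all adaptive plans, to first order as $\alpha\to0$. It is attained by random censoring from a distribution learned in pilot samples. More can be said for the mean life when time is the only cost. If the lifetimes are exponential, the first-order cost equals that of the best test which assumes exponentiality, and the optimal censoring distribution is exponential. For continuous laws with decreasing mean residual life and the same mean, the cost is no larger. We also give an explicit plan, valid at every sample size, whose form for zero failures is exactly optimal among non-randomized plans.

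## 1. Introduction

Let $T$ be a lifetime with distribution $F$ on $[0,\infty]$ and survival function $S$. Its mean residual life (MRL) at age $t$ is

$$m(t)=E(T-t\mid T\ge t),\tag{1.1}$$

with $m(t)=0$ if $P(T\ge t)=0$. For continuous $F$ this is the usual definition. The mean life is $m=m(0)$.

Yang [19] studied the empirical MRL function, and Chaubey and Sen [4] studied a Poisson-smoothed estimator for randomly censored data. In [4] the censoring distribution is given, and inference rests on a central limit theorem under tail conditions. In a life test, however, the censoring is chosen, and the main expense is the total time on test. The usual aim is to *demonstrate* that $m(t)>\mu$ for a specified $\mu>0$.

For exponential lifetimes this problem was solved by Epstein and Sobel [6, 7]. If units are tested with replacement for a total time $B$, the number $N$ of failures is Poisson with mean $B/m$. A lower confidence limit for $m$ is therefore

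$$B/\lambda_\alpha(N),\qquad \lambda_\alpha(r)=\tfrac12\chi^2_{2r+2,\,1-\alpha}.\tag{1.2}$$

Zelen and Dannemiller [20] showed that such procedures are sensitive to the exponential assumption. Barlow and Gupta [2] and Barlow and Proschan [3] obtained guarantees under a monotone failure rate.

Without assumptions there is no useful upper limit for a mean (Bahadur and Savage [1]), but lower limits exist. For complete samples, Vlassis and Thomas [18] recently proved the validity of the bound of Gaffke [8]. Ming et al. [13] proved its efficiency for bounded data, including the large-deviation regime. These results measure cost by the number of units, each observed until it fails.

The purpose of this paper is to find how much time a distribution-free demonstration needs, and how the units should be censored. The main result, Theorem 3.1, identifies a rate $I(F)$ with two properties. Every level $\alpha$ plan that succeeds with probability one has expected cost at least $\log(1/\alpha)/I(F)$. A single family of plans attains this bound asymptotically for every $F$ with $m(t)>\mu$. No smoothness or moment condition is needed.

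For $t=0$, with time as the only cost, Theorem 3.2 shows that dropping the exponential assumption costs nothing to first order when the lifetimes are in fact exponential. Among random censoring distributions, only the exponential one with rate $1/\mu-1/m$ achieves this. For large $m/\mu$, a common censoring time loses a factor of about $e$ or more, and complete sampling loses an unbounded factor. Theorem 2.2 gives a finite-sample counterpart, which is a distribution-free version of (1.2).

Some of the methods are borrowed. The change of measure and the use of a pilot to learn a design follow Chernoff [5] and Garivier and Kaufmann [9]. Tests that stop only to make a claim go back to Robbins and Siegmund [15], and the life-table likelihood ratio is of the type used by Thomas and Grunkemeier [17]. Saving test effort by observing records appears in Glick [10] and Samaniego and Whitaker [16]. Rhee and Glynn [14] optimize random truncation against cost in simulation.

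Section 2 contains the explicit plan and its finite-sample properties. The asymptotic theory is in Section 3.

## 2. A distribution-free life test

A *plan* acts on i.i.d. lifetimes $T_1,T_2,\ldots$ and an independent randomizing variable. Its outcome consists of the set of units used, the age $A_i\le T_i$ at which each leaves the test, and the decision whether to claim that $m(t)>\mu$. A claim may be made only after finitely many units.

We require measurability and non-anticipation. The latter means that the outcome does not change if the lifetimes of unused units are altered, or if the lifetime of a unit withdrawn alive ($A_i<T_i$) is replaced by another value above $A_i$. This covers Type I, Type II, progressive, hybrid and sequential tests, as well as tests that pause and resume units.

For a fixed charge $\kappa\ge0$ per unit, the cost is

$$W=\sum_{i\ \mathrm{used}}(\kappa+A_i).$$

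A plan has *level* $\alpha\in(0,1)$ if it makes the claim with probability at most $\alpha$ under every law in

$$\mathcal H=\{\tilde F:\ \tilde m(t)\le\mu\}.$$

In the rest of this section $t=\kappa=0$. Fix $B>0$ and an integer $n\ge1$, and put

$$x_k=\frac Bn\left(\frac1k+\frac1{k+1}+\cdots+\frac1n\right),\quad 1\le k\le n,\qquad x_{n+1}=0.\tag{2.1}$$

Then $\sum_k x_k=B$. Say that *quota $k$ is open* as long as fewer than $k$ units have been seen to survive age $x_k$.

**The record plan.** Test the units one after another. Run each until it fails or reaches its limit, which is the largest $x_k$ whose quota is open. Stop when no quota is open. For a failure at age $s$, let $k-1$ be the number of earlier units seen to outlive $s$. The failure is *charged* if $k\le n$ and $s\le x_k$. Let $N$ be the number of charged failures.

We use the following result. An observation is a *$k$-record* if exactly $k-1$ earlier observations exceed it.

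**Theorem 2.1** (Ignatov [12]; see Goldie and Rogers [11]). *In an i.i.d. standard exponential sequence, the sets of $k$-record values, $k=1,2,\ldots$, are independent Poisson processes of unit rate.*

Write $H=-\log S$.

**Theorem 2.2.** *(i) For every $F$, the count $N$ is stochastically at least as large as a Poisson variable with mean $\Lambda=\sum_kH(x_k)$, with equality in law if $F$ is continuous. Moreover,*

$$\Lambda\ge n\log(B/m)-\log n!.\tag{2.2}$$

*Consequently*

$$L=B\left(n!\,e^{\lambda_\alpha(N)}\right)^{-1/n}\tag{2.3}$$

*(with $L=0$ if $N=\infty$) satisfies $P(L>m)\le\alpha$ for every $F$.*

*(ii) If $F$ is exponential, then $N$ is Poisson with mean $B/m$. If in addition $B/(nm)\le a<1$, then*

$$EW\le B+C_a\,(B/n)\log(en),$$

*where $C_a$ depends only on $a$.*

*Proof.* (i) If quota $k$ is open when unit $j$ starts, then units $1,\ldots,j$ all have limits at least $x_k$. Put $k_j=1+\#\{i<j:T_i>T_j\}$.

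Suppose $k_j\le n$ and $T_j\le x_{k_j}$. Then quota $k_j$ is open when unit $j$ starts, so its failure is observed and charged. Conversely, suppose its failure is charged with index $k$. Then quota $k$ was open, so every earlier unit that outlives $T_j$ was seen to do so, and $k=k_j$. Hence

$$N=\#\{j:\ k_j\le n,\ T_j\le x_{k_j}\}.$$

Represent $T_j$ by the quantile transform of a standard exponential variable $E_j$, so that $T_j\le x$ if and only if $E_j\le H(x)$. If $E_j$ is a $k$-record, then $k_j\le k$, with equality almost surely for continuous $F$. Thus $N$ is at least the number of $k$-records not exceeding $H(x_k)$, summed over $k\le n$, with equality for continuous $F$. By Theorem 2.1 this sum is Poisson with mean $\Lambda$.

Since $x_k-x_{k+1}=B/(nk)$, the inequality of arithmetic and geometric means gives

$$m\ge\sum_{k=1}^n S(x_k)\frac B{nk}\ge B\left(\frac1{n!}\prod_{k=1}^nS(x_k)\right)^{1/n},$$

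which is (2.2). If $L>m$, then $\lambda_\alpha(N)<\Lambda$. This has probability at most $\alpha$, because $\lambda_\alpha$ is the exact upper Poisson limit.

(ii) Here $\Lambda=B/m$. For $2\le i\le n+1$, let $\nu_i$ be the number of units whose lifetime and limit both exceed $x_i$. Suppose $\nu_i>i+w$ for an integer $w\ge0$. Then for some $l<i$, fewer than $l$ of the first $i+w$ units that outlive $x_i$ also outlive $x_l$. Each does so independently, with probability

$$e^{-(x_l-x_i)/m}\ge p_l:=\left(\frac{2l-1}{2i-1}\right)^a,$$

where we used $1/r\le\log\{(2r+1)/(2r-1)\}$.

Put $v=(l-1)/(i+w)$. Then $v^a\le p_l$, so

$$p_l-v\ge p_l(1-v^{1-a})\ge(1-a)p_l(1-v).$$

Writing $\mathrm{kl}$ for the Bernoulli relative entropy, we have

$$\mathrm{kl}(v,p_l)=\int_v^{p_l}\frac{z-v}{z(1-z)}\,dz\ge\frac{(p_l-v)^2}{2p_l(1-v)}\ge c\,p_l(1-v),\qquad c=\frac{(1-a)^2}2.$$

By Chernoff's bound, $P(\nu_i>i+w)\le\sum_{l<i}\exp\{-cp_l(i-l+1+w)\}$. Summing over $w$ gives

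$$E\nu_i\le i+\sum_{l<i}\frac{\exp\{-cp_l(i-l)\}}{cp_l}.$$

For $l\ge i/2$ we have $p_l\ge1/3$, so these terms are bounded by a geometric series. For $l<i/2$ we have $p_l\ge(2i)^{-a}$, so these terms add up to at most $c^{-1}i(2i)^a\exp\{-c\,i(2i)^{-a}/2\}$, which is bounded in $i$. Hence $E\nu_i-i$ is bounded by a constant depending only on $a$. The result follows from $W\le\sum_{k=1}^n\nu_{k+1}B/(nk)$. □

To demonstrate $m>\mu$ while allowing $r$ charged failures, put $\lambda=\lambda_\alpha(r)$ and

$$\beta(\lambda)=\min_{n\ge1}\left(n!\,e^\lambda\right)^{1/n}.\tag{2.4}$$

Take $B=\mu\beta(\lambda)$ and a minimizing $n$, and make the claim if $N\le r$. By (2.2) this plan has level $\alpha$. It may be abandoned as soon as $N>r$.

A minimizing $n$ in (2.4) maximizes $\beta^n/n!$, so we may take $n=\lfloor\beta\rfloor$. In terms of the Poisson weight $p_n(\beta)=e^{-\beta}\beta^n/n!$, we then have $\lambda=\beta+\log p_n(\beta)$. Stirling's formula gives

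$$\beta(\lambda)=\lambda+\tfrac12\log(2\pi\lambda)+o(1),\qquad\lambda\to\infty.$$

The exponential plan based on (1.2) uses $B=\mu\lambda$. Thus validity for all distributions adds only a logarithmic term to $B$. For exponential lifetimes with $m/\mu$ bounded below by a constant greater than one, the expected time beyond $B$ is also $O(\mu\log\lambda)$ as $\lambda\to\infty$.

For $r=0$ the value (2.4) cannot be improved.

**Theorem 2.3.** *Suppose a non-randomized plan of level $\alpha$ makes the claim when no unit ever fails. Then, in that case, it spends total time at least $\mu\beta(\log(1/\alpha))$. The record plan with $r=0$ attains this bound.*

*Proof.* When no unit fails, the record plan runs $n$ units to the ages (2.1). This gives attainment, since $\lambda_\alpha(0)=\log(1/\alpha)$.

Let another plan use the ages $z_1\ge\cdots\ge z_M\ge z_{M+1}=0$ when no unit fails, and write $\sum z_i=b\mu$, which we may assume finite. By non-anticipation, $\alpha\ge\prod\tilde S(z_i)$ for every $\tilde F\in\mathcal H$. Put $\Delta_i=z_i-z_{i+1}$. Approximating a step function by survival functions, we get

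$$\alpha\ge\prod_i\sigma_i\quad\text{whenever}\quad0\le\sigma_1\le\cdots\le\sigma_M\le1,\quad\sum_i\sigma_i\Delta_i\le\mu.$$

In particular $z_1>\mu$.

Let $\Delta_1^*\ge\cdots\ge\Delta_M^*$ be the slopes of the least concave majorant of the partial sums of the $\Delta_i$. The two sequences have equal sums over each maximal block on which $\Delta^*$ is constant. Also $\sum i\Delta_i^*\le\sum i\Delta_i=b\mu$.

Choose $\eta>0$ with $\sum\min(\Delta_i^*,\eta)=\mu$, and put $y_i=\Delta_i^*/\eta$ and $\sigma_i=\min(1,1/y_i)$. These $\sigma_i$ satisfy the constraints above, and $\sum iy_i/b\le\sum\min(y_i,1)$. Hence

$$\log\frac1\alpha\le\sum_i\log^+y_i\le\sum_i\left\{\log^+y_i+\min(y_i,1)-\frac{iy_i}b\right\}\le\sum_{1\le i\le b}\log\frac bi.$$

The last step uses $\sup_{y\ge0}\{\log^+y+\min(y,1)-cy\}=\log^+(1/c)$ for $c>0$. So $b^n/n!\ge1/\alpha$ for $n=\lfloor b\rfloor\ge1$, which gives $b\ge\beta(\log(1/\alpha))$. □

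**Remark 2.1.** For $\alpha=0.05$ and $r=0$, the optimal plan runs four units to approximately $2.44\mu$, $1.27\mu$, $0.68\mu$ and $0.29\mu$, a total of $4.68\mu$. The best plan with equal running times needs $8.14\mu$. The exponential plan, which is not valid in general, needs $3.00\mu$.

**Remark 2.2.** Theorem 2.2(i) applies to $m(t)$ for any $t$, if units failing before age $t$ are discarded and ages are measured from $t$.

## 3. Asymptotically optimal plans

In this section we find the optimal cost for an arbitrary $F$ in Theorem 3.1, and compare it with the exponential theory in Theorem 3.2. Unless stated otherwise, $t\ge0$ and $\kappa\ge0$ are arbitrary.

A unit with limit $x$ reveals $T$ if $T\le x$, and otherwise only that $T>x$. Let $D_x(F,\tilde F)$ be the relative entropy of the law of this observation under $F$ with respect to its law under $\tilde F$. The expected cost of the observation is

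$$K(x)=\kappa+\int_0^xS(s)\,ds.$$

Both quantities increase to their values at $x=\infty$. With the convention $0/0=0$, define

$$I(F)=\inf_{\tilde F\in\mathcal H}\ \sup_{0\le x<\infty}\frac{D_x(F,\tilde F)}{K(x)}.\tag{3.1}$$

For a censoring distribution $G$ with $0<K(G):=\int K\,dG<\infty$, define

$$I(F,G)=\inf_{\tilde F\in\mathcal H}\frac1{K(G)}\int D_x(F,\tilde F)\,dG(x).$$

Clearly $I(F,G)\le I(F)$.

**Theorem 3.1.** *Let $F$ be any distribution with $\mu<m(t)\le\infty$. Then $0<I(F)\le1/\mu$ and*

$$I(F)=\sup_GI(F,G).\tag{3.2}$$

*Let $p$ denote the probability under $F$ that a plan makes the claim.*

*(i) Every plan of level $\alpha$ satisfies*

$$I(F)\,E_FW\ge p\log(1/\alpha)+p\log p+(1-p)\log(1-p).$$

*In particular, $E_FW\ge\log(1/\alpha)/I(F)$ if $p=1$.*

*(ii) There are plans of level $\alpha$, depending only on $(\alpha,t,\mu,\kappa)$, with the following property. For every such $F$, we have $p=1$ for all sufficiently small $\alpha$, and*

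$$\lim_{\alpha\to0}\frac{E_FW}{\log(1/\alpha)}=\frac1{I(F)}.$$

*(iii) For each budget $b$ there is a plan of level $\alpha$, not depending on $F$, whose cost never exceeds $b$. It has $p\to1$ whenever $b\to\infty$ and $\limsup b^{-1}\log(1/\alpha)<I(F)$.*

By (i), the threshold in (iii) is sharp. Equation (3.2) says that, for a known $F$, ordinary random censoring is as good to first order as any adaptive scheme.

**Theorem 3.2.** *Let $t=\kappa=0$. Let $F$ be continuous, with nonincreasing MRL and mean $m\in(\mu,\infty)$, and put $\rho=m/\mu$. Then*

$$I(F)\ge\frac{\rho-1-\log\rho}m.\tag{3.3}$$

*Equality holds if $F$ is exponential. In that case:*

- *the bound in Theorem 3.1(i) holds even for plans whose level is guaranteed only at the exponential law with mean $\mu$;*
- *apart from an atom at zero, the only $G$ with $I(F,G)=I(F)$ is the exponential distribution with rate $1/\mu-1/m$.*

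**Proposition 3.1.** *Let $t=\kappa=0$, let $F$ be any distribution with $\mu<m<\infty$, and consider plans of level $\alpha$ with $p=1$. If all units have the same fixed limit, then $E_FW\ge e\mu\log(1/\alpha)$. If all units are run to failure, then $E_FW\ge m\log(1/\alpha)/\log(m/\mu)$.*

For example, take exponential lifetimes with $m=10\mu$. The optimal time per unit of $\log(1/\alpha)$ is $1.49\mu$. The two lower bounds of Proposition 3.1 are $2.72\mu$ and $4.34\mu$.

The proofs need some further notation. For an integer $k\ge1$, put $\delta=2^{-k}$ and $J=4^k$. From now on $x_j=t+j\delta$. The cells are $[t,x_1],(x_1,x_2],\ldots,(x_{J-1},x_J]$. Put $s_0=P(T\ge t)$ and $s_j=S(x_j)$ for $j\ge1$, and let

$$Q=\Big\{q\in[0,1]^J:\ \delta\sum_{j=1}^Jq_1\cdots q_j\le\mu\Big\}.$$

For every $\tilde F\in\mathcal H$, the conditional survival probabilities $\tilde s_j/\tilde s_{j-1}$ form a point of $Q$, because the sum is a lower Riemann sum for $\tilde m(t)$.

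A *life table* $z=(y_j,d_j)_{j\le J}$ lists the numbers seen to survive and to fail in each cell. Its log likelihood ratio against $Q$ is

$$\Psi(z)=\min_{q\in Q}\sum_j(y_j+d_j)\,\mathrm{kl}\!\left(\frac{y_j}{y_j+d_j},\,q_j\right).$$

This function is homogeneous of degree one. If limits are drawn from a distribution $G$ on $\{x_1,\ldots,x_J\}$, the expected table per unit, $z(G,F)$, has entries

$$y_j=G[x_j,\infty)\,s_j,\qquad d_j=G[x_j,\infty)\,(s_{j-1}-s_j).$$

Define

$$I_k(F)=\max_G\frac{\Psi(z(G,F))}{K(G)}.$$

Theorem 3.1 rests on three lemmas.

**Lemma 3.1.** *Whether a plan uses unit $i$ does not depend on $T_i$. If it does use it, then $A_i=\min(T_i,C_i)$, where the limit $C_i$ is a function of the other lifetimes and the randomizer.*

*Suppose that the plan makes the claim with probability at most $\alpha$ under $\tilde F$, and that $D_x(F,\tilde F)\le cK(x)$ for all possible values $x$ of the limits. Then*

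$$c\,E_FW\ge p\log(1/\alpha)+p\log p+(1-p)\log(1-p).$$

**Lemma 3.2.** *Let $0<\eta<1$ and $\zeta=\eta\min\{1/2,\ \mu/(\delta J^2)\}$. For tables $z,z'$ in which every cell total is at most one,*

$$|\Psi(z)-\Psi(z')|\le2\|z-z'\|_1\log\frac1\zeta+2J\log\frac1{1-\eta}.$$

**Lemma 3.3.** *If $m(t)>\mu$, then $I_k(F)\le\sup_GI(F,G)$, $I_k(F)>0$ for large $k$, and $I_k(F)\to I(F)$.*

*Proof of Theorem 3.1.* Lemma 3.3 gives (3.2) and $I(F)>0$.

For the upper bound, let $\tilde F$ be the law of the minimum of $T$ and $t+\mu E$, where $E$ is an independent standard exponential variable. Then $\tilde F\in\mathcal H$. For every observation, the likelihood ratio of $\tilde F$ to $F$ is at least $\exp\{-\min(T,x)/\mu\}$. Hence $D_x\le K(x)/\mu$, and $I(F)\le1/\mu$.

Part (i) follows from Lemma 3.1.

*The plan with budget $b$.* Assume $b\ge e^4$; for smaller $b$ make no claim. Let $k$ be the largest integer with $4^k\le\log b$.

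1. Run $\lceil\sqrt b\rceil$ pilot units with limit $x_J$. Let $\hat F$ and $\hat K$ be the empirical versions of $F$ and $K$ on $[0,x_J]$.
2. Choose $\hat G$ to maximize $\Psi(z(G,\hat F))/\hat K(G)$.
3. Run $M=\lfloor b(1-1/\log b)/\hat K(\hat G)\rfloor$ new units, with limits drawn independently from $\hat G$. Let $Z$ be their life table.
4. Put $V=e^{\Psi(Z)}/(M+1)^J$.

If $\hat K$ vanishes, or if the budget would be exceeded, stop and put $V=0$.

Let $\tilde F\in\mathcal H$, with conditional survival probabilities $q\in Q$. Condition on the pilot, the limits and the earlier cells. In the uninterrupted experiment, $y_j$ is then binomial with parameters $n_j=y_j+d_j\le M$ and $q_j$. Therefore

$$Ee^{n_j\mathrm{kl}(y_j/n_j,\,q_j)}\le\sum_{y=0}^{n_j}\binom{n_j}y\Big(\frac y{n_j}\Big)^y\Big(1-\frac y{n_j}\Big)^{n_j-y}\le M+1.$$

Taking the cells in turn gives

$$E_{\tilde F}V\le1\qquad\text{for all }\tilde F\in\mathcal H.\tag{3.4}$$

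Now let $F$ be the true law. Write $\varepsilon_b$ for any term that is $O_P(b^{-1/4}(\log b)^C)$ for some constant $C$. By concavity, $K(x_1)\ge\delta\int_0^1S$. So $K(G)$ and $1/K(G)$ are $O(\log b)$, uniformly in $G$.

Since $\sup|\hat F-F|=O_P(b^{-1/4})$, we have, uniformly in $G$,

$$\|z(G,\hat F)-z(G,F)\|_1=\varepsilon_b,\qquad\hat K(G)-K(G)=\varepsilon_b.$$

Lemma 3.2 with $\eta=b^{-1/4}$ then gives

$$\Psi(z(\hat G,F))/K(\hat G)=I_k(F)+\varepsilon_b.$$

Given the pilot, Chebyshev's inequality shows that $\|Z/M-z(\hat G,F)\|_1=\varepsilon_b$. It also shows that the average cost of the $M$ units is $K(\hat G)+\varepsilon_b$. The pilot costs $O(\sqrt b\log b)$. The total cost is therefore $b(1-1/\log b+\varepsilon_b)$, and the budget suffices with probability tending to one.

Finally $J\log(M+1)=o_P(b)$. Lemmas 3.2 and 3.3 yield

$$b^{-1}\log V\to I(F)\quad\text{in probability}.\tag{3.5}$$

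Making the claim when $V\ge1/\alpha$ proves (iii), by (3.4) and (3.5).

*The sequential plan.* Put $\ell=\log(1/\alpha)$ and $b=e^4+\sqrt\ell$. Run independent copies of the plan above, with statistics $V_1,V_2,\ldots$, and put

$$\xi_i=\min\left\{\log\frac{1+V_i}2,\ \frac b\mu\right\}.$$

Make the claim at the first $\nu$ for which $\xi_1+\cdots+\xi_\nu\ge\ell$. By (3.4), the exponential of this sum is a nonnegative supermartingale under every law in $\mathcal H$. So the plan has level $\alpha$.

Under $F$, the variables $\xi_1/b$ are uniformly bounded, and (3.5) gives $E\xi_1/b\to I(F)>0$. Hence $\nu$ is finite and integrable for small $\alpha$. By Wald's identity,

$$E_FW\le b\,E\nu\le\frac{\ell+b/\mu}{E\xi_1/b}=\frac\ell{I(F)}(1+o(1)).$$

Together with (i), this proves (ii). □

*Proof of Lemma 3.1.* If unit $i$ is unused for one value of $T_i$, it is unused for all values. Otherwise, let $C_i$ be its exit age when $T_i$ is set to $\infty$. If $T_i>C_i$, non-anticipation shows that the outcome is the same as for $T_i=\infty$. If $T_i\le C_i$, then $A_i=T_i$, since $A_i<T_i$ would force $C_i=A_i<T_i$. Thus, given the other variables, the outcome depends on $T_i$ only through the observation with limit $C_i$.

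Define $r_i$ as follows. It is the density of the absolutely continuous part of $\tilde F$ with respect to $F$, evaluated at $T_i$, if $A_i=T_i$. It is $\tilde S(A_i)/S(A_i)$ if the unit is withdrawn alive, and it is $1$ if the unit is unused.

Fix $n$ and put $R=r_1\cdots r_n$. Let $\mathcal E$ be an event determined by the outcome. Given the other variables, $1_{\mathcal E}\prod_{i<j\le n}r_j$ is a function of the observation on unit $i$. We may therefore remove $r_1,\ldots,r_n$ one at a time, each time changing the law of the corresponding lifetime to $\tilde F$. This gives

$$E_F[1_{\mathcal E}R]\le P^{(n)}(\mathcal E),$$

where under $P^{(n)}$ the first $n$ lifetimes have law $\tilde F$.

Let $\mathcal E_n$ be the event that the claim is made using only units among the first $n$. It does not depend on the later lifetimes, so $P^{(n)}(\mathcal E_n)\le\alpha$. Put $\pi_n=P_F(\mathcal E_n)$. Jensen's inequality on $\mathcal E_n$ and on its complement gives

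$$-E_F\log R\ge\pi_n\log(\pi_n/\alpha)+(1-\pi_n)\log(1-\pi_n).$$

On the other hand, $C_i$ is independent of $T_i$, so

$$-E_F\log R=\sum_{i\le n}E[D_{C_i};\,i\text{ used}]\le c\sum_{i\le n}E[K(C_i);\,i\text{ used}]\le c\,E_FW.$$

Since $\pi_n\uparrow p$, the lemma follows. □

*Proof of Lemma 3.2.* Let $f(z,q)=-\sum_j\{y_j\log q_j+d_j\log(1-q_j)\}$. Then

$$\Psi(z)=\min_Qf(z,\cdot)-\min_{[0,1]^J}f(z,\cdot).$$

Given $q$, put $q_j'=(1-\eta)q_j+\zeta$. Then

$$\zeta\le q_j'\le1-\zeta,\qquad q_j'\ge(1-\eta)q_j,\qquad1-q_j'\ge(1-\eta)(1-q_j).$$

Also $q_1'\cdots q_j'\le(1-\eta)q_1\cdots q_j+j\zeta$, so $q\in Q$ implies $q'\in Q$. Finally,

$$f(z',q')\le f(z,q)+J\log\frac1{1-\eta}+\|z-z'\|_1\log\frac1\zeta.$$

Apply this to each of the two minima, and then interchange $z$ and $z'$. □

*Proof of Lemma 3.3.* Put

$$D_l^k(q)=\sum_{j\le l}s_{j-1}\,\mathrm{kl}(s_j/s_{j-1},q_j).$$

Then $\Psi(z(G,F))=\min_{q\in Q}\sum_lG\{x_l\}D_l^k(q)$. If $q$ comes from $\tilde F\in\mathcal H$, the chain rule and grouping into cells give $D_l^k(q)\le D_{x_l}(F,\tilde F)$. This proves the first assertion, and hence $I_k(F)\le I(F)$.

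For large $k$, the lower Riemann sum for $m(t)$ exceeds $\mu$. Then $D_J^k$ has no zero on the compact set $Q$. Since it is lower semicontinuous, $I_k(F)>0$.

The perturbation $q\mapsto q'$ of the previous proof allows us to replace $Q$ by $Q\cap(0,1)^J$. In the coordinates $\theta_j=-\log q_j$ this set is convex, and each $D_l^k$ is finite and convex on it. Use the weights $G\{x_l\}K(x_l)/K(G)$. The minimax theorem for finitely many convex functions gives

$$I_k(F)=\inf_{q\in Q}\ \max_{l\le J}\frac{D_l^k(q)}{K(x_l)}.$$

Suppose that $I_k(F)<c$ along a subsequence. For these $k$, choose $q\in Q$ with $D_l^k(q)\le cK(x_l)$ for all $l$. Let $F_k$ agree with $F$ on $[0,t)$, and place its remaining mass on $x_1,\ldots,x_J,x_J+\delta$ with conditional survival probabilities $q$. Its MRL at $t$ is at most $\mu+\delta$. Along a further subsequence, the conditional laws on $[t,\infty)$ therefore converge weakly. So $F_k$ converges weakly to some $\tilde F\in\mathcal H$ that agrees with $F$ on $[0,t)$.

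Fix $x>t$, and let $x_l$ be the first grid point at or above $x$. Round each lifetime $T\ge t$ up to the right endpoint of its cell, and cap it at $x_l$. The result differs from $\min(T,x)$ by at most $\delta$. The relative entropy between its laws under $F$ and $F_k$ is at most $D_l^k(q)\le cK(x_l)$.

Relative entropy is jointly lower semicontinuous under weak convergence. Hence the laws of $\min(T,x)$ under $F$ and $\tilde F$ have relative entropy at most $cK(x)$. It follows that $D_{x'}(F,\tilde F)\le cK(x)$ for all $x'<x$. Let $x\downarrow x'$ when $x'\ge t$, and note that $D_{x'}=0$ when $x'<t$. This shows that $I(F)\le c$, and so $\liminf I_k(F)\ge I(F)$. □

*Proof of Theorem 3.2.* Put $u=1-1/\rho$ and $\gamma=1/\mu-1/m$, and define

$$g(s)=\int_s^\infty S(v)e^{-\gamma v}\,dv.$$

On $\{S>0\}$, the ratio $g(s)/S(s)$ is the product of $m(s)$ and an average of $e^{-\gamma v}$ over $v>s$. Both factors are nonincreasing, and their product tends to zero at the right endpoint of $F$. Therefore

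$$G[s,\infty)=\frac{g(s)}{g(0)S(s)}$$

defines a censoring distribution concentrated on $\{S>0\}$.

The inequality $m(x)\le m$ is equivalent to $F(x)\le K(x)/m$. Integrating it against $G$, and against $\gamma e^{-\gamma x}dx$, gives

$$\phi:=\int F\,dG\le\frac{K(G)}m,\qquad g(0)\ge\frac1{\gamma+1/m}=\mu.\tag{3.6}$$

Let $\tilde F\in\mathcal H$ and $\tilde H=-\log\tilde S$. Fix $x$ with $S(x)>0$. We claim that

$$D_x(F,\tilde F)\ge u\int_{[0,x]}S\,d\tilde H-F(x)\log\rho.\tag{3.7}$$

If $\tilde S(x)=0$, the left side is infinite. Otherwise, let $\varphi=u\tilde H(T-)-\log\rho$ on $\{T\le x\}$, and $\varphi=u\tilde H(x)$ on $\{T>x\}$. Then

$$E_{\tilde F}e^\varphi\le(1-u)\int_{\tilde S(x)}^1v^{-u}\,dv+\tilde S(x)^{1-u}=1.$$

Hence $D_x\ge E_F\varphi$, which is (3.7).

By convexity of the exponential function,

$$e^{-\tilde H(s)}\ge S(s)e^{-\gamma s}\{1+H(s)+\gamma s-\tilde H(s)\}\qquad\text{when }S(s)>0.$$

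Integrating in $s$ and using Fubini's theorem, we obtain

$$\int g\,d\tilde H\ge g(0)-\mu+\int g\,dH+\gamma\int g\,ds\ge g(0)\{\phi+\gamma K(G)\}.$$

Here we used (3.6), together with $S\,dH=dF$, which holds because $F$ is continuous.

Now integrate (3.7) against $G$. Since $\log\rho\ge u$, another use of (3.6) gives

$$\int D_x\,dG\ge u\gamma K(G)-(\log\rho-u)\phi\ge\frac{\rho-1-\log\rho}m\,K(G).$$

This proves (3.3).

Let $F$ now be exponential. The distribution $G$ just constructed is then exponential with rate $\gamma$. If $\tilde F$ has hazard rate $\tilde h$, then

$$D_x(F,\tilde F)=\int_0^xS(s)\left\{\tilde h(s)-\frac1m-\frac{\log(m\tilde h(s))}m\right\}ds.$$

For $\tilde h\equiv1/\mu$ this equals $K(x)(\rho-1-\log\rho)/m$ for every $x$. This gives equality in (3.3). By Lemma 3.1, it also gives the assertion about plans valid only at this one law.

For uniqueness, take any $G$, and put $\tilde h=1/\mu+\epsilon\psi$ with $\psi$ bounded and compactly supported. At $\epsilon=0$, the derivatives of $\tilde m$ and of $\int D_x\,dG$ are, respectively,

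$$-\mu\int\psi(s)e^{-s/\mu}\,ds\qquad\text{and}\qquad u\int\psi(s)S(s)G[s,\infty)\,ds.$$

Unless $S(s)G[s,\infty)$ is proportional to $e^{-s/\mu}$ almost everywhere, some $\psi$ makes both derivatives negative. In that case $I(F,G)<I(F)$. □

*Proof of Proposition 3.1.* Suppose the common limit is $x<\infty$. Move the mass of $F$ above $x$ to the point $x+\epsilon$. Let $\tilde F$ give this law the weight $w=\min\{1,\mu/(K(x)+\epsilon)\}$, and put the remaining weight at zero. Then $\tilde F\in\mathcal H$ and $D_x\le\log(1/w)$. Apply Lemma 3.1, let $\epsilon\to0$, and use $K^{-1}\log^+(K/\mu)\le1/(e\mu)$.

For $x=\infty$, give $F$ itself the weight $\mu/m$ and put the remaining weight at zero. Then $D_\infty\le\log(m/\mu)$ and $K(\infty)=m$, and Lemma 3.1 applies again. □

## 4. Concluding remarks

When the experimenter controls the censoring, (3.1) gives the first-order cost of a distribution-free demonstration of mean residual life, and random censoring attains it. For the mean life with time as the only cost, the time predicted by exponential theory suffices to first order for all continuous laws with decreasing MRL. The level of the test does not depend on any such assumption.

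The optimality in Theorem 3.1 is for fixed $F$ as $\alpha\to0$. It is not claimed uniformly in $F$, and the slowly refined grid in the proof was chosen for simplicity rather than for use in small samples. The record plan has guaranteed level at every sample size, but its running time with failures has been bounded only for exponential lifetimes. The optimal second-order term for a general $F$ remains open.

## References

[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

[2] Barlow, R. E. and Gupta, S. S. (1966). Distribution-free life test sampling plans. *Technometrics* **8** 591–613.

[3] Barlow, R. E. and Proschan, F. (1967). Exponential life test procedures when the distribution has monotone failure rate. *J. Amer. Statist. Assoc.* **62** 548–560.

[4] Chaubey, Y. P. and Sen, A. (2008). Smooth estimation of mean residual life under random censoring. *IMS Collections* **1** 35–49. arXiv:0805.2231.

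[5] Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* **30** 755–770.

[6] Epstein, B. and Sobel, M. (1953). Life testing. *J. Amer. Statist. Assoc.* **48** 486–502.

[7] Epstein, B. and Sobel, M. (1955). Sequential life tests in the exponential case. *Ann. Math. Statist.* **26** 82–93.

[8] Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* **14** 451–467.

[9] Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *Proc. 29th Conference on Learning Theory* 998–1027.

[10] Glick, N. (1978). Breaking records and breaking boards. *Amer. Math. Monthly* **85** 2–26.

[11] Goldie, C. M. and Rogers, L. C. G. (1984). The $k$-record processes are i.i.d. *Z. Wahrsch. Verw. Gebiete* **67** 197–211.

[12] Ignatov, Z. (1976/77). Ein von der Variationsreihe erzeugter Poissonscher Punktprozeß. *Annuaire Univ. Sofia Fac. Math. Méc.* **71** 79–94.

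[13] Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[14] Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63** 1026–1043.

[15] Robbins, H. and Siegmund, D. (1974). The expected sample size of some tests of power one. *Ann. Statist.* **2** 415–436.

[16] Samaniego, F. J. and Whitaker, L. R. (1986). On estimating population characteristics from record-breaking observations. I. Parametric results. *Naval Res. Logist. Quart.* **33** 531–543.

[17] Thomas, D. R. and Grunkemeier, G. L. (1975). Confidence interval estimation of survival probabilities for censored data. *J. Amer. Statist. Assoc.* **70** 865–871.

[18] Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

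[19] Yang, G. L. (1978). Estimation of a biometric function. *Ann. Statist.* **6** 112–116.

[20] Zelen, M. and Dannemiller, M. C. (1961). The robustness of life testing procedures derived from the exponential distribution. *Technometrics* **3** 29–49.
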